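\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\nuhat}{\widehat{\nu}}
\newcommand{\nupl}{\widehat{\nu}^{\,\mathrm{pl}}}
\newcommand{\xv}{\bm{x}}
\newcommand{\yv}{\bm{y}}
\newcommand{\cI}{\mathcal{I}}

\title{Lengthscale Collapse and the Limits of Derivative-Based\\ Gaussian-Process Variable Selection}
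\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Derivative-process sensitivity (DPS) selects the inputs of a Gaussian-process (GP) regression by estimating $\nu_j=\E\{(\partial f/\partial x_j)^2\}$ and calibrating the estimate with a bootstrap. Its guarantees assume that the marginal-likelihood fit is well behaved. We show that this assumption cannot be removed, by finding the limit law of the fit when the response is Gaussian noise. For the squared-exponential kernel with one lengthscale for each of $D$ inputs, the maximized log likelihood ratio grows like $D\log\log n$. The fitted signal variance and lengthscales are of order $n^{-U_0}$ and $n^{-2U_j}$, where $(U_0,\dots,U_D)$ is asymptotically uniform on the simplex. Predictions remain accurate at nearly the parametric rate. Yet the estimated sensitivity of each input, whose true value is zero, diverges polynomially with limiting probability exactly $4/5$ in every dimension, and DPS selects all inputs with probability tending to one. A lengthscale floor $n^{-\beta}$ restores consistency on noise if and only if $\beta\le2/(D+4)$. No such floor restores error control.
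\end{abstract}

\section{Introduction}\label{sec:intro}

A Gaussian-process (GP) regression is usually fitted by maximizing the marginal likelihood over a signal variance, a noise variance and one lengthscale per input, a practice known as automatic relevance determination (ARD) \citep{rw2006}. The fit yields a closed-form estimate $\nuhat_j$ of the sensitivity
\begin{equation}\label{eq:nu}
\nu_j=\E_{\xv\sim P_X}\Big[\big(\tfrac{\partial f}{\partial x_j}(\xv)\big)^2\Big].
\end{equation}
\citet{cai2026} builds a selection rule, DPS, on this estimate, and states consistency and asymptotic control of the false discovery rate (FDR). Both statements rest on a condition, (A3) there, that the hyperparameters are estimated consistently and the posterior mean derivative contracts. This leaves two questions.

\textbf{1. Does the likelihood fit satisfy the condition?} One would like a guarantee whose hypotheses concern only the data. The first case to check is the global null, where no input matters. The GP model is then correctly specified with signal variance zero, but the lengthscales are not identified.

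\textbf{2. May the bootstrap treat the fit as fixed?} DPS resamples residuals without refitting the kernel. There are only $D+2$ hyperparameters, so their dependence on the responses might be expected to vanish as $n$ grows.

\textbf{Contributions.} Both answers are negative, and the failure can be computed exactly.
\begin{itemize}\setlength{\itemsep}{1pt}
\item \textbf{A limit law for ARD on noise (\S\ref{sec:law}).} Every fitted lengthscale tends to zero at a random polynomial rate. The exponents have a uniform Dirichlet limit. The result is for the global maximizer, with no compactness restriction on any hyperparameter.
\item \textbf{The sensitivity diverges (\S\ref{sec:div}).} The probability that $\nuhat_j$ exceeds any fixed positive number tends to $4/5$. Without its posterior-variance term, the limit is $(3/4)^D$.
\item \textbf{A sharp limit on the search range (\S\ref{sec:div}).} If lengthscales are kept above $n^{-\beta}$, then $\nuhat_j$ is consistent on noise exactly when $\beta\le2/(D+4)$.
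\item \textbf{Error control fails for every $\beta>0$ (\S\ref{sec:err}).} DPS selects every input with probability tending to one, also when some inputs carry a weak signal. Dropping the posterior-variance term does not give a valid test.
\end{itemize}

\textbf{Relation to the guarantees for DPS.} Our example does not contradict a theorem that assumes (A3). It shows that (A3) cannot be replaced by smoothness of the target, regularity of the design and Gaussian noise, and that error control is not uniform over any H\"older ball centred at zero.

\section{Related Work}\label{sec:related}

\textbf{Likelihood estimation for GPs.} Under infill asymptotics, \citet{zhang2004} and \citet{tang2021} determine which Mat\'ern parameters can be estimated when the signal variance is positive. \citet{karvonen2023} show that the fitted lengthscale is infinite for noiseless data that differ from the prior mean by a constant, and \citet{karvonen2026} describe the overconfidence of the squared-exponential kernel. Competing local optima of the marginal likelihood are familiar \citep[Chapter~5]{rw2006}. We know of no earlier limit law for the global optimum at zero signal, or for the derivative scores of \citet{delozzo2016} and \citet{wycoff2021} computed from it. Table~\ref{tab:contrast} lists the closest results.

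\begin{table}[t]
\centering\footnotesize
\caption{Closest earlier results on likelihoods and kernel statistics at a degenerate truth.}
\label{tab:contrast}
\begin{tabular}{lll}
\toprule
 & Setting & Conclusion\\
\midrule
\citet{hartigan1985,liu2004} & normal mixture & log likelihood ratio of order $\log\log n$\\
\citet{crainiceanu2004} & one fixed kernel matrix & null law of the likelihood ratio\\
\citet{li2019} & kernel tests over many scales & adaptation at an iterated-log cost\\
\citet{karvonen2023} & noiseless constant data & infinite fitted lengthscale\\
This paper & ARD on noise & law of the fit and of $\nuhat_j$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Parameters that vanish under the null.} The lengthscales are nuisance parameters present only under the alternative, in the sense of \citet{davies1977}. \citet{hartigan1985} found that an unbounded parameter of this kind can make a likelihood ratio diverge. \citet{bickel1993} and \citet{liu2004} analysed his mixture example through the maximum of a stationary Gaussian process, and we owe that strategy to them. The same iterated logarithm is the price of scanning over scales in adaptive testing \citep{spokoiny1996,li2019}. The main work here is to control the full GP likelihood over all kernels, including those for which it is far from quadratic in the signal variance.

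\textbf{Probabilistic tools.} Applying a Sobolev inequality to a power of a likelihood ratio goes back to \citet{ibragimov1981}. We compare quadratic forms with Gaussian vectors by the integration-by-parts method in \citet{nourdin2012}, and exclude ties between maxima by an inequality of \citet{cck2015}.

\section{Method}\label{sec:method}

\textbf{Setup.} The data are $(\xv_i,y_i)_{i=1}^n$ with $\xv_i\in\R^D$. The working model is $\yv\sim\mathcal N(0,\eta K+\sigma^2I)$, where
\[
K_{ik}=\exp\Big\{-\frac12\sum_{j=1}^D\frac{(x_{ij}-x_{kj})^2}{\ell_j^2}\Big\}.
\]
Put $\rho=\eta/(\eta+\sigma^2)\in[0,1)$, $H=K-I$ and $\Sigma=I+\rho H$. For given $(\rho,\bm\ell)$ the likelihood is maximized at $\eta+\sigma^2=\yv^\top\Sigma^{-1}\yv/n$. The profile likelihood ratio against $\eta=0$ is
\begin{equation}\label{eq:Lambda}
\Lambda=(\det\Sigma)^{-1/2}\Big(\frac{\yv^\top\Sigma^{-1}\yv}{\yv^\top\yv}\Big)^{-n/2}.
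\end{equation}

\textbf{Sensitivity estimator.} Let $G_j$ have entries $-\ell_j^{-1}(x_{ij}-x_{kj})K_{ik}$, and let $A_j=\rho\ell_j^{-1}G_j\Sigma^{-1}$. Then $A_j\yv$ lists the $j$th partial derivative of the posterior mean $\bar f$ at the design points. The estimator of \citet{cai2026} is a plug-in term plus the average posterior variance of that derivative:
\begin{equation}\label{eq:nuhat}
\nupl_j=\frac1n\|A_j\yv\|^2,\qquad
\nuhat_j=\nupl_j+\frac{\eta}{\ell_j^2}\Big\{1-\frac\rho n\tr(G_j\Sigma^{-1}G_j^\top)\Big\}.
\end{equation}

\textbf{Selection rule.} Write the residuals as $\bm r=R\yv$. In-sample residuals have $R=(1-\rho)\Sigma^{-1}$, and leave-one-out residuals have $R=\diag(\Sigma^{-1})^{-1}\Sigma^{-1}$. With independent $\bm e^{(b)}\sim\mathcal N(0,I_n)$, $b=1,\dots,B$, set
\begin{equation}\label{eq:p}
\nuhat_j^{(b)}=\frac1n\|A_j(\bm r\odot\bm e^{(b)})\|^2,\qquad
p_j=\frac{1+\#\{b:\nuhat_j^{(b)}\ge\nuhat_j\}}{B+1}.
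\end{equation}
The studentization in DPS applies one increasing affine map to $\nuhat_j$ and its replicates, so it gives the same $p_j$. DPS passes these p-values to the step-up rule of \citet{by2001} at level $q$. We write \emph{plug-in DPS} for the variant with $\nupl_j$ in place of $\nuhat_j$ in \eqref{eq:p}.

\section{Theory: The Fit Under the Global Null}\label{sec:theory}

Section~\ref{sec:setup} describes the example and \S\ref{sec:law}--\S\ref{sec:err} give the results. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Setup and assumptions}\label{sec:setup}

\begin{assumption}[Pure noise]\label{ass:null}
(N1) $D\ge1$ is fixed, and the $\xv_i$ are i.i.d.\ on $[0,1]^D$ with a density $p$ that is Lipschitz on this cube. (N2) The $y_i$ are i.i.d.\ $\mathcal N(0,\sigma_0^2)$, $\sigma_0>0$, independent of the design. (N3) For a fixed $\beta\in(0,\infty]$, the fit $(\widehat\eta,\widehat\sigma^2,\widehat{\bm\ell})$ is a measurable maximizer of the likelihood over $\eta\ge0$, $\sigma^2>0$ and positive $\ell_j\ge n^{-\beta}$. It is arbitrary if no maximizer exists.
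\end{assumption}

The case $\beta=\infty$ is the unrestricted fit. Condition (N1) covers uniform designs, dependent inputs and densities that vanish on the boundary. Let $(U_1,\dots,U_D)$ be uniform on
\begin{equation}\label{eq:simplex}
\Big\{\bm t\in\R^D:\ 0\le t_j\le\beta/2,\ \textstyle\sum_jt_j\le1\Big\},
\qquad\text{and put}\quad U_0=1-\sum_{j=1}^DU_j .
\end{equation}
For $\beta\ge2$, the vector $(U_0,\dots,U_D)$ is $\mathrm{Dirichlet}(1,\dots,1)$. Finally, let $\gamma=\pi^{D/2}\int p^2$.

\subsection{The law of the fitted hyperparameters}\label{sec:law}

\begin{theorem}[Lengthscale collapse]\label{thm:law}
Under Assumption~\ref{ass:null}, a maximizer exists with probability tending to one, and:
\begin{enumerate}\setlength{\itemsep}{2pt}
\item[(i)] (likelihood) the maximum $\widehat\Lambda$ of \eqref{eq:Lambda} satisfies $\log\widehat\Lambda/\log\log n\xrightarrow{P}D$;
\item[(ii)] (lengthscales) $\big(\log(1/\widehat\ell_j)/(2\log n)\big)_{j=1}^D\xrightarrow{d}(U_j)_{j=1}^D$;
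\item[(iii)] (variances) $\widehat\sigma^2\xrightarrow{P}\sigma_0^2$ and
\[
\widehat\eta=(1+o_P(1))\,\frac{2\sigma_0^2}{n}\sqrt{\frac{D\log\log n}{\gamma\,\widehat\ell_1\cdots\widehat\ell_D}} .
\]
In particular $\log(1/\widehat\eta)/\log n\xrightarrow{d}U_0$, jointly with (ii).
\end{enumerate}
\end{theorem}

ARD is meant to give an irrelevant input a long lengthscale. When all inputs are irrelevant, it gives each of them a vanishing one. Both variances are estimated consistently, so this differs from the collapse of $\widehat\sigma^2$ that \citet{cai2026} observed on real data and treated with leave-one-out residuals.

\subsection{Divergence of the sensitivity}\label{sec:div}

\begin{theorem}[Law of the estimated sensitivity]\label{thm:nu}
Under Assumption~\ref{ass:null}, $\|\bar f\|_{L^2(P_X)}^2\le\sigma_0^2(\log n)^2/n$ with probability tending to one, while
\begin{equation}\label{eq:asym}
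\nuhat_j=(1+o_P(1))\frac{\widehat\eta}{\widehat\ell_j^{\,2}},\qquad
\nupl_j=(1+o_P(1))\frac{2D\sigma_0^2\log\log n}{n\,\widehat\ell_j^{\,2}} .
\end{equation}
Hence, jointly in $j$,
\[
\frac{\log\nuhat_j}{\log n}\xrightarrow{d}4U_j-U_0,\qquad \frac{\log\nupl_j}{\log n}\xrightarrow{d}4U_j-1 .
\]
For the unrestricted fit and every fixed $t>0$,
\[
\PP(\nuhat_j>t)\to\frac45,\qquad
\PP\big(\max_j\nuhat_j>t\big)\to1-\binom{D+4}{4}^{-1},\qquad
\PP(\nupl_j>t)\to\Big(\frac34\Big)^D .
\]
\end{theorem}

With ten inputs, some score diverges with limiting probability $1000/1001$, although the excess prediction error is nearly of order $1/n$. The limit law also determines how much the search must be restricted.

\begin{corollary}[Sharp lengthscale floor]\label{cor:floor}
Under Assumption~\ref{ass:null}, $\nuhat_j\xrightarrow{P}0$ if and only if $\beta\le2/(D+4)$, and $\nupl_j\xrightarrow{P}0$ if and only if $\beta\le1/2$.
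\end{corollary}

The floor $n^{-2/(D+4)}$ is mild. For every smoothness $a>1$ it still admits the usual estimation bandwidth $n^{-1/(2a+D)}$ and testing bandwidth $n^{-2/(4a+D)}$.

\subsection{Failure of error control}\label{sec:err}

Fix $q\in(0,1)$ and $B$ with $B+1\ge q^{-1}\sum_{k=1}^Dk^{-1}$. For smaller $B$ the rule can never select anything.

\begin{theorem}[Every input is selected]\label{thm:fdr}
Under Assumption~\ref{ass:null}, with in-sample or leave-one-out residuals:
\begin{enumerate}\setlength{\itemsep}{2pt}
\item[(i)] (DPS) for every $\beta\in(0,\infty]$, the probability that DPS selects all $D$ inputs tends to one, so its FDR tends to one;
\item[(ii)] (plug-in DPS) the probability that plug-in DPS selects all $D$ inputs is at least $\PP(U_0>1/2)-o(1)$. Here $\PP(U_0>1/2)$ equals $2^{-D}$ for the unrestricted fit and equals one for $\beta\le1/D$.
\end{enumerate}
\end{theorem}

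The two parts have different causes. In (i), the posterior-variance term dominates $\nuhat_j$ and is missing from the replicates. In (ii) that mismatch is gone. The fit has chosen the scale at which the noise most resembles a signal, and the statistic then exceeds its bootstrap mean by at least a constant times $\sqrt{\log\log n}$ bootstrap standard deviations. Neither bound depends on $q$.

\begin{corollary}[Weak signals]\label{cor:weak}
Let $g$ be smooth and depend on exactly $s_0$ inputs, $1\le s_0<D$. Add $n^{-1/2}g(\xv_i)$ to each $y_i$ in (N2). Then the family-wise error rate of DPS tends to one and its FDR tends to $1-s_0/D$. The same holds for plug-in DPS when $\beta\le1/D$.
\end{corollary}

\begin{remark}[Sample splitting]\label{rem:split}
Theorem~\ref{thm:nu} and Theorem~\ref{thm:fdr}(i) remain true if the hyperparameters are fitted on an independent sample of size $n$. Their proofs use only Theorem~\ref{thm:law} and bounds that are uniform over a deterministic parameter set. The proof of Theorem~\ref{thm:fdr}(ii) does use the reuse of the responses.
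\end{remark}

\subsection{Proof ideas}\label{sec:ideas}

Put $u_j=\log(1/\ell_j)$. For $u\ge0$, the kernel links about $n^2e^{-\sum_ju_j}$ pairs of design points. The relevant scales therefore fill the simplex $\sum_ju_j\le2\log n$. This reaches far below the typical spacing of the design, because a few close pairs already affect the likelihood.

\emph{Inside the simplex.} The log likelihood ratio, maximized over $\rho$, is close to $Z(u)_+^2/2$, where
\begin{equation}\label{eq:Z}
Z(u)=\frac{\yv^\top H\yv}{\sqrt2\,\sigma_0^2\|H\|_F}.
\end{equation}
This field is approximately Gaussian, with stationary covariance
\begin{equation}\label{eq:cov}
\Gamma(u-u')=\prod_{j=1}^D\cosh(u_j-u_j')^{-1/2}.
\end{equation}
The simplex has volume of order $(\log n)^D$. So the maximum of $Z$ is about $\sqrt{2D\log\log n}$, and its location is uniform.

\emph{Near and beyond the faces.} The approximation fails for nearly flat kernels and for kernels that link only a few pairs. There we use that $\Lambda$ is a probability density on the sphere. Lemma~\ref{lem:max} turns this into a bound on $\E\sup\Lambda^\alpha$, for $\alpha$ arbitrarily close to one, on each unit cell of scales. The boundary has too few cells to compete with the interior.

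\emph{Why $4/5$.} The fitted signal is so weak that the posterior derivative variance is nearly its prior value, $\widehat\eta/\widehat\ell_j^{\,2}\approx n^{4U_j-U_0}$. The ratio $U_j/(U_j+U_0)$ is uniform on $[0,1]$, and the exponent is positive when this ratio exceeds $1/5$.

\section{Discussion and Limitations}\label{sec:discussion}

\textbf{Limitations.} The results concern the global null and, in Corollary~\ref{cor:weak}, signals of order $n^{-1/2}$. They do not decide whether (A3) holds for a fixed nonzero target. They describe the global maximizer, which a local optimizer started at moderate lengthscales may miss. The number of competing scales grows only like $(\log n)^D$, so convergence may be slow, and we make no numerical claim for moderate $n$. The proofs treat the zero-mean squared-exponential model with Gaussian noise and fixed $D$.

\section{Conclusion}\label{sec:conclusion}

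On noise, ARD fits a weak and rapidly varying signal whose scale exponents are uniformly distributed. This barely affects prediction, but it makes derivative scores diverge and invalidates a bootstrap that holds the kernel fixed. Among polynomial floors, $n^{-2/(D+4)}$ is the lowest that keeps $\nuhat_j$ consistent in this example. Error control requires a change to the calibration as well.

\appendix
\section{Proofs}\label{app:proofs}

By scaling, take $\sigma_0=1$. Constants $c,C>0$ do not depend on $n$ or the hyperparameters, $n$ is large, and ``w.h.p.'' means with probability tending to one. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Put $u_j=\log(1/\ell_j)$, $\partial_j=\partial/\partial u_j$, and
\[
V=e^{-\sum_ju_j^+},\quad s=n\sqrt V,\quad w=\lceil\sqrt{\log n}\,\rceil,\quad L=(\log n)^{2D+3},\quad \mu_n=\sqrt{2D\log\log n}.
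\]
Every power of $\log n$ is $o(e^{cw})$. Define
\[
\cI=\Big\{u:\ \min_ju_j\ge w,\ \sum_ju_j\le2\log n-w\Big\},\qquad
\Theta_0=\{(\rho,u):u\in\cI,\ 0\le\rho s\le\log n\}.
\]
On $\cI$ we have $V\le e^{-w}$ and $s^2\ge e^w$. A \emph{cell} is a product of $D$ intervals from the list $(-\infty,0],[0,1],[1,2],\dots$ that meets $\{\sum_ju_j^+\le2\log n+w\}$. There are $O((\log n)^D)$ cells, and $V$ varies by a factor of at most $e^D$ on each.

We use three standard facts.
\begin{itemize}\setlength{\itemsep}{2pt}
\item[(F1)] Let $F$ be smooth inside a box of dimension at most $D+1$ with sides in $[1/3,1]$. Then $\sup e^F\le C\int e^F(1+\|\nabla F\|)^{D+2}$. This is Morrey's inequality for $e^{F/(D+2)}$.
\item[(F2)] For $\yv\sim\mathcal N(0,I)$ and $t\ge1$, $\PP(|\yv^\top A\yv-\tr A|>t\|A\|_F)\le2e^{-ct}$ \citep{rv2013}. Thus every fixed $L^k$ norm of the centred form is $O(\|A\|_F)$. If $A$ is an $n^C$-Lipschitz function of $(\rho s,u)$ on $\Theta_0$, a net of polynomial size and the bound $\|\yv\|^2\le2n$ give, w.h.p.\ and uniformly on $\Theta_0$,
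\begin{equation}\label{eq:net}
|\yv^\top A\yv-\tr A|\le C(\|A\|_F+n^{-1})\log n .
\end{equation}
All the families to which we apply \eqref{eq:net} have this Lipschitz property.
\item[(F3)] If $Y^*$ is the maximum of $m$ jointly Gaussian $\mathcal N(0,1)$ variables, then $\PP(|Y^*-t|\le\epsilon)\le4\epsilon(1+\sqrt{2\log m})$ for all $t$ and $\epsilon>0$ \citep[Theorem~3]{cck2015}.
\end{itemize}

\subsection{The design}\label{app:design}

\begin{lemma}[Design estimates]\label{lem:design}
W.h.p.\ the design has the following properties.
\begin{enumerate}\setlength{\itemsep}{2pt}
\item[(a)] On all cells, $\max_i\sum_kK_{ik}^{1/2}\le C(nV+\log n)$. The bound improves to $C$ where $nV\le n^{-1/2}$.
\item[(b)] On all cells, $\sum_{i,k}H_{ik}\le C(\log n)^{D+1}s^2$. Also $\|H\|_F\ge cs$ where $s^2\ge(\log n)^{D+1}$.
\item[(c)] Uniformly for $u,u'\in\cI$,
\[
\langle H_u,H_{u'}\rangle=\gamma\,s(u)s(u')\{\Gamma(u-u')+O(e^{-cw})\},\qquad \|G_j\|_F^2=(1+o(1))\gamma s^2/2 .
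\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given a cell, let $m_j$ be the least value of $u_j^+$ on it. Cut $[0,1]^D$ along a grid with spacings $e^{-m_j}$. This gives at most $C/V\le n^3$ boxes, each of probability at most $CV$. By Chernoff's bound and a union bound over boxes and cells, each box holds at most $C(nV+\log n)$ points. If $nV\le n^{-1/2}$, the expected number of quadruples sharing a box is at most $Cn^4V^3\le Cn^{-1/2}$. So w.h.p.\ no such cell has a box with four points. Summing the Gaussian decay of $K_{ik}^{1/2}$ over boxes proves (a).

(b) If $h$ is symmetric, $0\le h\le C$ and $\sup_{\xv}\E h(\xv,\xv_2)\le a$, then
\begin{equation}\label{eq:ustat}
\Var\sum_{i\ne k}h(\xv_i,\xv_k)\le C(n^2a+n^3a^2).
\end{equation}
The entries of $H$ decrease in each $u_j$, so it suffices to treat the two extreme corners of each cell, allowing $u_j=-\infty$. Since $\E H_{12}\le CV$, Markov's inequality and a union bound give the first claim. Cauchy--Schwarz over the boxes in (a) gives $\E H_{12}^2\ge c\sum_{\rm box}P_X({\rm box})^2\ge cV$. By \eqref{eq:ustat} and Chebyshev's inequality, the second claim fails on a given cell with probability $O(s^{-2}+n^{-1})$. These probabilities sum to $o(1)$.

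(c) By (N1), $\xv_1-\xv_2$ has density $\int p^2+O(\|\bm h\|)$ at $\bm h$. Therefore
\[
\E\langle H_u,H_{u'}\rangle=(1+O(e^{-w}))\,n^2\Big(\int p^2\Big)\prod_j\Big(\frac{2\pi}{e^{2u_j}+e^{2u_j'}}\Big)^{1/2},
\]
which is $(1+O(e^{-w}))\gamma s(u)s(u')\Gamma(u-u')$. By \eqref{eq:ustat} with $a=C\sqrt{V(u)V(u')}$, the variance is at most $Ce^{-w}s(u)^2s(u')^2$. Apply Chebyshev's inequality on a grid covering a neighbourhood of $\cI$, with mesh and normalized tolerance both $e^{-w/(4D+4)}$. A union bound and monotonicity in $u,u'$ give the first claim. The same argument gives the second, because $\int t^2e^{-t^2}dt=\sqrt\pi/2$ and $e^{-2u_j}\|G_j\|_F^2$ is monotone in $u$.
\end{proof}

From now on we condition on a design with these properties. By (b), any two points $u,u'$ of one cell satisfy
\begin{equation}\label{eq:double}
\sum_{i,k}(H_{u'})_{ik}\le L(1+\|H_u\|_F^2).
\end{equation}
We have $|\partial_jH_{ik}|\le2H_{ik}\log(1/H_{ik})$ and $|\partial_jH_{ik}|\le e^{2u_j}H_{ik}$. Splitting the entries at $H_{ik}=L^{-2}$ and using \eqref{eq:double} for the small ones, we get
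\begin{equation}\label{eq:dH}
\|\partial_jH\|_F\le C(1+\|H\|_F)\log L,\qquad \|\partial_jH\|_F\le e^{2u_j}\|H\|_F .
\end{equation}
The entries of $H$, $G_j$ and their first $u$-derivatives are bounded in absolute value by $CK_{ik}^{1/2}$, so (a) bounds their operator norms. In particular,
\begin{equation}\label{eq:op}
\|H\|+\|G_j\|\le e^{-w/3}s\quad\text{on }\cI,\qquad \rho\|H\|\le e^{-w/4}\quad\text{on }\Theta_0 .
\end{equation}

\subsection{A maximal inequality for the marginal likelihood}\label{app:max}

\begin{lemma}[Maximal inequality]\label{lem:max}
Fix $\alpha\in(1/2,1)$. For every cell $\mathcal C$,
\[
\E\sup_{u\in\mathcal C,\ 0\le\rho<1}\Lambda^\alpha\le C_\alpha(\log\log n)^{D+3}.
\]
If $\mathcal C\subset\cI$ and the supremum is restricted to $\rho s\ge\log n$, the expectation is at most $1/n$.
\end{lemma}

\begin{proof}
\emph{Step 1 (distance from the null).} Let $\lambda_k$ be the eigenvalues of $\Sigma$, let $\kappa$ be its condition number, and put $z=\rho\|H\|_F$. The $\lambda_k$ have mean one and $\sum_k(\lambda_k-1)^2=z^2$. Define
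\[
\psi(a)=\frac12\sum_k\log\cosh\frac{a+\log\lambda_k}2,\qquad\Psi=\min_{a\in\R}\psi(a).
\]
The function $\log\cosh(x/2)$ is comparable to $\chi(x)=\min(|x|,x^2)$. At the minimizer, $e^{-a}$ lies between the extreme eigenvalues, so $\chi(a+\log\lambda_k)\ge(\lambda_k-e^{-a})^2/\|\Sigma\|^2$. Hence
\begin{equation}\label{eq:Psi}
\log\kappa\le C(1+\Psi),\qquad \Psi\ge cz^2/\|\Sigma\|^2 .
\end{equation}
Let $\mathcal L_a$ be the likelihood ratio of $\mathcal N(0,e^a\Sigma)$ to $\mathcal N(0,I)$, and let $\widehat a$ maximize it. Then $\Lambda\le\mathcal L_{\widehat a}$ and $\mathcal L_{\widehat a+h}=\mathcal L_{\widehat a}\exp\{-n(h+e^{-h}-1)/2\}$. Thus $\Lambda^{1/2}\le C\sqrt n\int\mathcal L_a^{1/2}da$. A Gaussian integral gives $\E\mathcal L_a^{1/2}=e^{-\psi(a)}$. If $-a_0$ is a median of the $\log\lambda_k$, then $\psi(a)\ge\frac n4\log\cosh\frac{a-a_0}2$. Averaging this bound with $\psi\ge\Psi$ and integrating gives
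\begin{equation}\label{eq:aff}
\E\Lambda^{1/2}\le Ce^{-\Psi/2}.
\end{equation}

\emph{Step 2 (one box of parameters).} For a smooth coordinate $\theta$ on the parameter set, write $M_\theta=\Sigma^{-1/2}(\partial\Sigma/\partial\theta)\Sigma^{-1/2}$. Then
\[
\frac{\partial\log\Lambda}{\partial\theta}=\frac12\big(n\,\omega^\top M_\theta\omega-\tr M_\theta\big),\qquad \omega=\frac{\Sigma^{-1/2}\yv}{\|\Sigma^{-1/2}\yv\|}.
\]
In polar coordinates, $\Lambda$ is the density of the direction of an $\mathcal N(0,\Sigma)$ vector relative to the uniform law. So $\omega$ is uniform under the probability measure $\Lambda\,d\PP$. The derivative is then the conditional expectation of $(\bm g^\top M_\theta\bm g-\tr M_\theta)/2$ given the direction of $\bm g\sim\mathcal N(0,I)$. By (F2) and Jensen's inequality, its $L^k(\Lambda\,d\PP)$ norms are $O(\|M_\theta\|_F)$.

For $X\ge0$, H\"older's inequality gives
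\[
\E[\Lambda^\alpha X]\le(\E\Lambda^{1/2})^{2-2\alpha}\big(\E[\Lambda X^{1/(2\alpha-1)}]\big)^{2\alpha-1}.
\]
Combine this with (F1) and \eqref{eq:aff}. On any coordinate box with sides in $[1/3,1]$,
\begin{equation}\label{eq:box}
\E\sup\Lambda^\alpha\le C_\alpha\int e^{-(1-\alpha)\Psi}\Big(1+\sum_\theta\|M_\theta\|_F\Big)^{D+2},
\end{equation}
where the sum is over the $D+1$ coordinates. Both $\Lambda$ and $\Psi$ are unchanged when $\Sigma$ is multiplied by a positive scalar, so we may compute $M_\theta$ from any smooth scalar multiple of $\Sigma$.

\emph{Step 3 (a spectral bound for lengthscale derivatives).} The kernel has spectral density $\prod_j\ell_j\phi(\ell_j\xi_j)$, where $\phi$ is the standard normal density. Applying $\partial_j$ multiplies it by $\ell_j^2\xi_j^2-1$. For $T\ge1$ we have $|x^2-1|\phi(x)\le T\phi(x)+Ce^{-T/4}\phi(x/2)$. Therefore $\pm\partial_jK\preceq TK+Ce^{-T/4}K'$, where $K'$ is the kernel matrix with $\ell_j$ halved. With $S=\rho K\Sigma^{-1}\preceq I$, this reads
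\begin{equation}\label{eq:loewner}
\pm M_{u_j}\preceq TS+Ce^{-T/4}\rho\,\Sigma^{-1/2}K'\Sigma^{-1/2}.
\end{equation}
A relation $\pm A\preceq P$ implies $\|A\|\le\|P\|$ and $\|A\|_F\le\|P\|_F$. Since $0\le K'\le K$ entrywise, both norms of $K'$ are at most those of $K$. Also $\rho\|K\|\le\|\Sigma\|$. Taking $T=1+4\log\kappa$ gives
\begin{equation}\label{eq:Mop}
\|M_{u_j}\|\le C(1+\Psi).
\end{equation}

Fix a small $\epsilon>0$. In Steps 4 and 5 we split the range of $\rho$ into two pieces and choose a coordinate $t\ge0$ on each, so that
\begin{equation}\label{eq:goal}
\begin{aligned}
\|M_{u_j}\|_F&\le\min\big\{C(1+\Psi)^C\log L,\ e^{2u_j+C(1+\Psi)}\big\},\\
\|M_t\|_F&\le C\epsilon^{-1}(1+\Psi)^Ce^{C\epsilon\Psi},\qquad \Psi\ge c(t-\log L)-C,
\end{aligned}
\end{equation}
with $c,C$ independent of $\epsilon$. Call the cell \emph{coarse} if $V\ge n^{-1/2}$ somewhere on it, and \emph{fine} otherwise. Put
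\[
s_*=1+\sup_{\mathcal C}\|H\|_F,\qquad \tau=\frac\rho{1-\rho},\qquad \tau_1=\exp(n^{1/(5D)}).
\]

\emph{Step 4 (coarse cells with $\tau\le\tau_1$).} Cover $[0,1]^D$ by $C/V$ boxes with sides $\min(1,\ell_j)$. In the variables $x_j/\ell_j$, the kernel is entire in its first argument. It is bounded by $C$ on the complex polydisc of radius two about the centre of a box, uniformly in its second argument. Its Taylor polynomial of degree less than $m=\lceil n^{1/(4D)}\rceil$ in each variable therefore has error at most $C4^{-m}$ on that box. So $K$ is within $Cn4^{-m}$ in operator norm of a matrix of rank at most $Cm^D/V\le Cn^{3/4}$. In particular, at least half of the eigenvalues of $K$ are at most $\tau_1^{-2}$.

Work with the multiple $I+\tau K$ of $\Sigma$, and let $b_k\ge0$ be its log eigenvalues. At least half of them are at most $1/n$. For some $a$ we have $\sum_k\chi(a+b_k)\le C\Psi$. Now use $\chi(x+x')\le4\chi(x)+4\chi(x')$ twice. The small $b_k$ give $n\chi(a)\le C(1+\Psi)$, and then $\sum_k\chi(b_k)\le C(1+\Psi)$. The eigenvalues of $S$ are $1-e^{-b_k}$, so
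\[
\|S\|_F^2\le C(1+\Psi),\qquad \tau\|K\|_F\le\|S\|_F\,e^{\max_kb_k}\le e^{C(1+\Psi)}.
\]
By \eqref{eq:loewner}, $\|M_{u_j}\|_F\le T\|S\|_F+Ce^{-T/4}\tau\|K\|_F$. This is at most $C(1+\Psi)^2$ when $T$ is a large multiple of $1+\Psi$. By \eqref{eq:dH}, also $\|M_{u_j}\|_F\le e^{2u_j}\tau\|K\|_F$.

Take $t=\log(1+\tau s_*)$. Lemma~\ref{lem:design}(a,b) gives $\|K\|_F\asymp s_*$ on a coarse cell. Hence $\|M_t\|_F\le\|S\|_F+\|K\|_F/s_*\le C(1+\Psi)$ and $t\le C(1+\Psi)$. This proves \eqref{eq:goal} on this piece.

\emph{Step 5 (all remaining parameters).} We first show that
\begin{equation}\label{eq:z}
z\le C(1+\Psi)^C .
\end{equation}
On a coarse cell with $\tau\ge\tau_1$, the eigenvalue bound of Step 4 gives $\kappa\ge\tau_1/2$. Then $\Psi\ge cn^{1/(5D)}$ by \eqref{eq:Psi}, while $z\le n$. On a fine cell, either $nV\le n^{-1/2}$, or $s^2>n^{1/2}$ and $nV+\log n\le2s^{2/3}$. In both cases Lemma~\ref{lem:design} gives $\|H\|\le C(1+\|H\|_F)^{2/3}$. Thus $\|\Sigma\|\le C(1+z)^{2/3}$, and \eqref{eq:Psi} gives \eqref{eq:z}.

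Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least $1/2$. Its corank is at most $4z^2$, so $M_{u_j}-\Pi M_{u_j}\Pi$ has rank at most $8z^2$. Hence
\[
\|M_{u_j}\|_F\le2\rho\|\partial_jH\|_F+Cz\|M_{u_j}\| .
\]
Also $\|\Sigma^{-1}\|\le\kappa$, so $\|M_{u_j}\|_F\le\kappa ze^{2u_j}$. Together with \eqref{eq:dH}, \eqref{eq:Psi}, \eqref{eq:Mop} and \eqref{eq:z}, these give the first line of \eqref{eq:goal}.

On a fine cell with $\rho\le1/2$, take $t=\log(1+\rho s_*)$. Then $\|M_t\|_F\le2(z+1)$, and $e^t\le C\sqrt L(1+z)$ by \eqref{eq:double}. So the second line of \eqref{eq:goal} holds.

The last piece is $\rho\in[\rho_1,1)$, with $\rho_1=1/2$ on a fine cell and $\rho_1=\tau_1/(1+\tau_1)$ on a coarse one. Take $t=\{(1-\rho)/(1-\rho_1)\}^\epsilon\in(0,1]$. Since $\|\Sigma^{-1}\|\le\min\{\kappa,(1-\rho)^{-1}\}$,
\[
\|M_t\|_F\le\epsilon^{-1}(1-\rho)^{1-\epsilon}\|\Sigma^{-1}\|\,\|H\|_F\le2\epsilon^{-1}\kappa^\epsilon z .
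\]
This completes the proof of \eqref{eq:goal}.

\emph{Step 6 (integration).} On any side $(-\infty,0]$ of the cell, replace $u_j$ by the coordinate $e^{2\epsilon u_j}\in(0,1]$. This multiplies $M_{u_j}$ by $(2\epsilon)^{-1}e^{-2\epsilon u_j}$. Apply $\min(x,x')\le x^{1-\epsilon}x'^{\,\epsilon}$ to the first line of \eqref{eq:goal}. In the new coordinates,
\[
\sum_\theta\|M_\theta\|_F\le C\epsilon^{-1}(1+\Psi)^Ce^{C\epsilon\Psi}\log L .
\]
Choose $\epsilon$ small in terms of $\alpha$. The integrand in \eqref{eq:box} is then at most $C_\alpha(\log L)^{D+2}e^{-(1-\alpha)\Psi/2}$. Each range of $t$ has length at least $\log(3/2)$, so it splits into intervals with lengths in $[1/3,1]$. Sum \eqref{eq:box} over the resulting boxes and use $\Psi\ge c(t-\log L)-C$. The total is at most $C_\alpha(\log L)^{D+3}$, which is the first claim.

If $\mathcal C\subset\cI$, then $s_*\asymp\|H\|_F\asymp s$. On every box that meets $\{\rho s\ge\log n\}$ we therefore have $z\ge c\log n$. By \eqref{eq:op} and \eqref{eq:Psi}, $\Psi\ge c\min(z,e^{w/3})^2\ge c(\log n)^2$ on these boxes. Their total gains a factor $e^{-c_\alpha(\log n)^2}$, which proves the second claim.
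\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}

\emph{Step 1 (reduction to interior blocks).} Suppose $\sum_ju_j^+\ge2\log n+w$. Lower the positive coordinates until equality holds. Monotonicity and Lemma~\ref{lem:design}(b) give $\sum_{i,k}H_{ik}\le e^{-w/2}$. The absolute entries of $\Sigma^{-1}-I$ then sum to at most $2e^{-w/2}$, and $|\log\det\Sigma|\le Ce^{-w}$. W.h.p.\ $\max_iy_i^2\le3\log n$ and $\|\yv\|^2\ge n/2$, so $\log\Lambda\le1$ throughout this region.

Summing Lemma~\ref{lem:max} over all cells, applying Markov's inequality and letting $\alpha\uparrow1$ now gives
\begin{equation}\label{eq:upper}
\sup\log\Lambda\le(D+o_P(1))\log\log n .
\end{equation}
Take a periodic array of cubes with integer corners and side $\lceil(\log n)^{3/4}\rceil$, separated by corridors of width $w$. Call a cube a \emph{block} if it lies in $\cI\cap\{\max_ju_j\le\beta\log n\}$. The number of blocks is $m_n\asymp(\log n)^{D/4}$. Only $O((\log n)^{D-1/4})$ cells meet the search region without lying in a block. Apply Lemma~\ref{lem:max} with $\alpha$ close to one to those cells, and its second claim to the cells in blocks. W.h.p.,
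\begin{equation}\label{eq:rest}
\log\Lambda\le(D-\tfrac18)\log\log n
\end{equation}
at every admissible parameter, except possibly when $u$ is in a block and $\rho s\le\log n$.

\emph{Step 2 (quadratic expansion).} On $\Theta_0$ we have $z=\rho\|H\|_F\le C\log n$. By \eqref{eq:net} and \eqref{eq:op}, w.h.p.\ and uniformly on $\Theta_0$,
\[
\rho|\yv^\top H\yv|\le C(\log n)^2,\qquad \rho^2\|H\yv\|^2=z^2+O(e^{-cw}),\qquad \|\yv\|^2=n+O(n^{2/3}).
\]
Since $\tr H=0$ and $\Sigma^{-1}=I-\rho H+\rho^2H\Sigma^{-1}H$,
\[
\log\det\Sigma=-z^2/2+O(e^{-cw}),\qquad \yv^\top\Sigma^{-1}\yv=\|\yv\|^2-\rho\,\yv^\top H\yv+z^2+O(e^{-cw}).
\]
Substitute in \eqref{eq:Lambda} and put $\zeta=z/\sqrt2$. With $Z$ as in \eqref{eq:Z},
\begin{equation}\label{eq:lan}
\log\Lambda=\zeta Z(u)-\zeta^2/2+O(e^{-cw}).
\end{equation}
The range of $\zeta$ contains $[0,c\log n]$. Taking $\zeta=1$ and using \eqref{eq:upper} shows that $\sup_\cI Z\le C\log\log n$ w.h.p. So the maximum of \eqref{eq:lan} over $\zeta$ is $Z(u)_+^2/2+O(e^{-cw})$.

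\emph{Step 3 (Gaussian comparison).} By \eqref{eq:dH} and \eqref{eq:net}, $\sup_\cI\|\nabla Z\|\le(\log n)^2$ w.h.p. Put $\delta=(\log n)^{-D}$, and place a grid of mesh $1/\lceil(\log n)^{D+3}\rceil$ in each block. The supremum of $Z$ on a block is then within $o(\delta)$ of its grid maximum. The total number of grid points is at most a power of $\log n$.

Let $Y$ be a centred Gaussian vector on the grid, independent of $\yv$, with covariance $\Gamma$ inside each block and independence between blocks. Such a vector exists because $\Gamma(u-u')$ is the $L^2$ inner product of two normalized Gaussian functions. By Lemma~\ref{lem:design}(c) and the width of the corridors, the covariances of $Y$ and $Z$ differ by $O(e^{-cw})$.

Write $Z(u)=\yv^\top P_u\yv$, where $\tr P_u=0$. Gaussian integration by parts gives
\[
\E[Z(u)h(Z)]=\sum_{u'}\E\big[h_{u'}(Z)\,2\yv^\top P_uP_{u'}\yv\big],
\]
where subscripts on $h$ denote partial derivatives. Differentiate $\E h(\sqrt tZ+\sqrt{1-t}\,Y)$ in $t$ and integrate over $[0,1]$. For smooth $h$ with bounded derivatives, this yields
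\[
|\E h(Z)-\E h(Y)|\le\frac12\sum_{u,u'}\|h_{uu'}\|_\infty\,\E\big|2\yv^\top P_uP_{u'}\yv-\Cov(Y_u,Y_{u'})\big| .
\]
The form $2\yv^\top P_uP_{u'}\yv$ has mean $\Cov(Z(u),Z(u'))$ and standard deviation at most $C\|P_u\|\|P_{u'}\|_F\le Ce^{-w/3}$. Let $h$ be the indicator of the $\delta/2$-neighbourhood of a Borel set $E$ in the supremum norm, convolved with a product mollifier of radius $\delta/2$. Its second derivatives are $O(\delta^{-2})$. Hence, uniformly in $E$,
\begin{equation}\label{eq:compare}
\PP\big(\mathrm{dist}_\infty(Z,E)\le\delta\big)\ge\PP(Y\in E)-O(e^{-cw}).
\end{equation}

\emph{Step 4 (height and location of the maximum).} A subgrid of spacing $\lceil\log\log n\rceil$ has $(\log n)^{D-o(1)}$ points, and the correlations of $Y$ between them are uniformly $o(1)$. By Slepian's inequality, the maximum over this subgrid stochastically dominates that of an equicorrelated vector with correlation $o(1)$. So $\max Y\ge(1-o_P(1))\mu_n$, and the same holds for $Z$ by \eqref{eq:compare}. Together with \eqref{eq:upper} and \eqref{eq:lan}, this proves (i). By \eqref{eq:rest}, w.h.p.\ the supremum is attained, and every maximizer lies in the compact set where $u$ is in a block and $\rho s\le\log n$.

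The $m_n$ block maxima of $Y$ are i.i.d. By (F3), a given one exceeds all the others by $3\delta$ with probability at least $1/m_n-C\delta\sqrt{\log\log n}=(1-o(1))/m_n$. By \eqref{eq:compare}, the corresponding grid maximum of $Z$ exceeds all the others by $\delta$ with probability at least $(1-o(1))/m_n$, uniformly over blocks. These $m_n$ events are disjoint, so one of them occurs w.h.p. The margin $\delta$ dominates the errors in Steps 2 and 3, so $\widehat u$ lies in the winning block w.h.p.

The index of the block containing $\widehat u$ is therefore asymptotically uniform in total variation. After division by $2\log n$, the blocks have vanishing diameter and cover all but a vanishing fraction of the set \eqref{eq:simplex}. This proves (ii).

\emph{Step 5 (variances).} By \eqref{eq:lan} and (i),
\begin{equation}\label{eq:zeta}
\widehat\zeta=Z(\widehat u)+o_P(1)=(1+o_P(1))\mu_n .
\end{equation}
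Lemma~\ref{lem:design}(c) gives $\zeta^2=(1+o(1))\gamma\rho^2s^2/2$. Step 2 gives $\widehat\eta+\widehat\sigma^2\xrightarrow{P}1$, and $\rho\to0$ uniformly on $\Theta_0$. Solving for $\widehat\rho$ proves (iii). \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:nu}}

Fix $j$, and write $G=G_j$ and $Q=\Sigma^{-1}G^\top G\Sigma^{-1}$. The following bounds hold w.h.p., uniformly on $\Theta_0$. By Lemma~\ref{lem:design}(c) and \eqref{eq:op}, $\tr Q=(1+o(1))\gamma s^2/2$ and $\|Q\|_F\le Ce^{-w/3}s^2$. So \eqref{eq:net} gives
\[
\nupl_j=\frac{\rho^2}{n\ell_j^2}\,\yv^\top Q\yv=(1+o(1))\frac{\gamma\rho^2s^2}{2n\ell_j^2}=(1+o(1))\frac{\zeta^2}{n\ell_j^2}.
\]
Moreover,
\begin{equation}\label{eq:small}
\rho s^2/n=\rho s\sqrt V\le e^{-w/2}\log n .
\end{equation}
Thus the braces in \eqref{eq:nuhat} equal $1-o(1)$, and $\nupl_j=o(\rho/\ell_j^2)$. With \eqref{eq:zeta} and $\widehat\eta/\widehat\rho\xrightarrow{P}1$, this proves \eqref{eq:asym}. The limit laws follow from Theorem~\ref{thm:law}.

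The posterior mean is $\bar f(\xv)=\rho\,\bm k_{\xv}^\top\Sigma^{-1}\yv$, where $\bm k_{\xv}$ lists the unit-variance kernel values between $\xv$ and the design. So $\|\bar f\|^2_{L^2(P_X)}$ is a nonnegative quadratic form in $\yv$ with trace at most $C\rho^2nV\le C\zeta^2/n$. The prediction bound follows from \eqref{eq:net} and \eqref{eq:zeta}.

For $\beta=\infty$, write $U_k=E_k/(E_0+\dots+E_D)$ with independent standard exponentials $E_k$. Then
\[
\PP(4E_j>E_0)=\frac45,\qquad \PP\big(E_0>4\max_{j\ge1}E_j\big)=\prod_{k=1}^D\frac k{k+4},\qquad \PP(U_j>\tfrac14)=\Big(\frac34\Big)^D .
\]
The middle identity holds because $\max_{j\ge1}E_j$ has the law of $\sum_{k=1}^DE_k/k$, and the product equals $\binom{D+4}4^{-1}$. The limiting exponents have no atom at zero, so the three limits follow. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:floor}}

We have $4U_j-U_0=4U_j+\sum_{k\ge1}U_k-1\le(D+4)\beta/2-1$, with strict inequality almost surely. So the exponent is almost surely negative if $\beta\le2/(D+4)$. If $\beta>2/(D+4)$, consider a point whose coordinates all equal a number slightly above $1/(D+4)$. It is interior to \eqref{eq:simplex} and has a positive exponent, so $\nuhat_j$ diverges with positive limiting probability. Likewise, $\PP(4U_j>1)>0$ exactly when $\beta>1/2$. \hfill$\square$

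\subsection{Proof of Theorem~\ref{thm:fdr}}

Let $\PP^*$, $\E^*$ and $\Var^*$ refer to the multipliers. If every $p_j$ equals $1/(B+1)$, the step-up rule selects all inputs. Since $B$ and $D$ are fixed, it suffices to show that a single replicate reaches the observed statistic with vanishing $\PP^*$-probability. With $G$ and $Q$ as above,
\[
\nuhat_j^{(b)}=\frac{\rho^2}{n\ell_j^2}X^*,\qquad X^*=(\bm r\odot\bm e^{(b)})^\top Q(\bm r\odot\bm e^{(b)}),\qquad \E^*X^*=\yv^\top R^\top\diag(Q)R\,\yv .
\]
On $\Theta_0$, both choices of residuals have $\|R\|\le2$.

(i) By \eqref{eq:net}, $\E^*X^*\le Cs^2\log n$ uniformly on $\Theta_0$. By \eqref{eq:asym} and \eqref{eq:small}, $\E^*\nuhat_j^{(b)}/\nuhat_j\xrightarrow{P}0$. Markov's inequality finishes the proof.

(ii) Put $N=nV=s^2/n$. Let $\cI'$ be the union of those cells in blocks on which $N\ge e^w$ throughout. By Theorem~\ref{thm:law} and its proof, $\PP(\widehat u\in\cI')\to\PP(U_0>1/2)$. On $\cI'$, Lemma~\ref{lem:design}(a) shows that $H$, $G$ and their first $u$-derivatives have operator norm at most $CN$, Frobenius norm at most $Cs$, and rows and columns of norm at most $C\sqrt N$. Define
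\[
W(u)=\frac{\|G\yv\|^2-\|G\|_F^2}{Ns}.
\]

\emph{Step 1 ($W$ is positively correlated with $Z$).} Let $\bm g_i$ be the $i$th row of $G$. In the reproducing kernel Hilbert space of the unit-variance kernel, the functional $h\mapsto\ell_j(\partial h/\partial x_j)(\xv_i)$ has norm one. The function $h(\xv)=\bm g_i^\top\bm k_{\xv}$ has squared norm $\bm g_i^\top K\bm g_i$, and the functional maps it to $\|\bm g_i\|^2$. Hence $\bm g_i^\top K\bm g_i\ge\|\bm g_i\|^4$. Summing over $i$ and using Lemma~\ref{lem:design}(c),
\[
\langle H,G^\top G\rangle\ge\|G\|_F^4/n-\|G\|_F^2\ge cNs^2 .
\]
So $\Cov(Z,W)\ge c$, while $\Var Z=1$ and $\Var W\le C$. There are thus constants $\epsilon,c_0\in(0,1)$ such that $F=Z-\epsilon W$ has variance at most $1-c_0$ on $\cI'$.

\emph{Step 2 ($W$ is large at the fit).} The centred quadratic form $F$ has a matrix of operator norm $O(e^{-cw})$. The matrices of its $u$-derivatives have bounded Frobenius norm. Diagonalizing, for any fixed $a>1$,
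\[
\log\E e^{a\mu_nF}\le(1+o(1))\,a^2\mu_n^2(1-c_0)/2 .
\]
Apply (F1) on each cell, then H\"older's inequality with $a$ close to one, and bound the moments of $\nabla F$ by (F2). There are $O(e^{\mu_n^2/2})$ cells, so
\[
\E\sup_{\cI'}e^{\mu_nF}\le C\mu_n^{D+2}\exp\{(1-c_0/4)\mu_n^2\}.
\]
Hence $\sup_{\cI'}F\le(1-c_0/5)\mu_n$ w.h.p. By \eqref{eq:zeta}, $W(\widehat u)\ge c\mu_n$ w.h.p.\ on the event $\widehat u\in\cI'$. Also $\|Q-G^\top G\|_F\le Ce^{-w/4}Ns$ by \eqref{eq:op}. On the same event, \eqref{eq:net} therefore gives
\begin{equation}\label{eq:excess}
\yv^\top Q\yv-\tr Q\ge c\mu_nNs\quad\text{at the fitted parameters.}
\end{equation}

\emph{Step 3 (the bootstrap does not reproduce the excess).} Work on $\Theta_0$ with $u\in\cI'$, where $\rho N\le1$ by \eqref{eq:small}. Each column of $\Sigma^{-1}-I=-\rho\Sigma^{-1}H$ has norm at most $C\rho\sqrt N$. It follows that $Q_{ii}\le CN$. By the expansion $\Sigma^{-1}=I-\rho H+\rho^2H\Sigma^{-1}H$, the diagonal entries of $\Sigma^{-1}$ and $\Sigma^{-2}$ are $1+O(\rho^2N)$. So $(RR^\top)_{ii}=1+O(\rho)$ for both kinds of residuals.

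The matrix $R^\top\diag(Q)R$ thus has trace $\tr Q+O(\rho s^2)$ and Frobenius norm at most $CN\sqrt n$. Since $s=\sqrt{nN}$ and $N\ge e^w$, \eqref{eq:net} gives
\[
\E^*X^*=\tr Q+O\big((s+N\sqrt n)\log n\big)=\tr Q+o(Ns).
\]
Next, $(Q^2)_{ii}\le\|Q\|Q_{ii}\le CN^3$. Step 2 of the proof of Theorem~\ref{thm:law} gives $\rho\|H\yv\|\le C\log n$, so $\|\bm r\|_4\le C(\|\yv\|_4+\rho\|H\yv\|)\le Cn^{1/4}$ w.h.p. Therefore
\[
\Var^*X^*=2\sum_{i,k}Q_{ik}^2r_i^2r_k^2\le2\sum_i(Q^2)_{ii}r_i^4\le C(Ns)^2 .
\]
By \eqref{eq:excess} and Chebyshev's inequality, $\PP^*(\nuhat_j^{(b)}\ge\nupl_j)\le C/\mu_n^2$ w.h.p.\ on the event $\widehat u\in\cI'$. This event does not depend on $j$, which proves the lower bound.

For $\beta=\infty$, the set $\{U_0>1/2\}$ is the simplex scaled by $1/2$, so it has probability $2^{-D}$. For $\beta\le1/D$, we have $U_0>1-D\beta/2\ge1/2$ almost surely. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:weak}}

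The likelihood ratio of the model with signal to the pure-noise model has second moment at most $\exp(\|g\|_\infty^2/\sigma_0^2)$. By Cauchy--Schwarz, events of vanishing probability under noise also have vanishing probability under the signal. By Theorem~\ref{thm:fdr}, all $D$ inputs are then selected w.h.p., and $D-s_0$ of them are null. \hfill$\square$

\end{document}
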